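# The Data Complexity of Reinforcement Learning Control with a Critic Quadratic in the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible policy iteration tunes a robotic knee with a critic that is linear in $L$ basis functions and quadratic in $m$ control inputs. Its guarantees do not say how many gait cycles are needed. We determine this number for unknown deterministic nonlinear systems whose optimal Q-function lies in the critic class. For fixed $m$ it is of order $L^{m+1}$, up to logarithms and the effective horizon. The upper bound is attained by a controller that stores fewer than $\binom{L+m+1}{m+1}$ samples. It stabilizes the system exponentially along one trajectory and is exactly optimal after its last update, without excitation or an initial admissible policy. The lower bound holds for every algorithm, even with a simulator and an admissible policy. Without such a policy, the peak error during learning can be exponential in $L^{m+1}$. Learning is polynomial in both $L$ and $m$ if the curvature of the critic does not depend on the state. With a sign constraint or with random transitions, it is superpolynomial already for one input.

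## I. Introduction

A robotic knee must be fitted to its wearer, and each data point used in the fitting is a step that the wearer has to take. Gao, Si, Wen, Li and Huang [1] proposed flexible policy iteration (FPI) for this task, with the aim of having data efficiency, stability and optimality in one design. They analyze stability and optimality assuming that each policy is evaluated exactly, or with a uniform error bound. They assess data efficiency by simulation, and suggest that the approach suits high dimensional control inputs. We ask how much data these guarantees require and how the amount grows with the number of inputs.

*Related Approaches.* Analyses of nonlinear policy iteration in adaptive dynamic programming (ADP) usually evaluate a policy on the whole state space [2]. Data-driven versions assume persistent excitation, or a rank condition on a replay buffer [3], [4], [5]. They leave open how long it takes to collect informative data. For linear systems, control without a stabilizing initial policy has a cost exponential in the dimension [6].

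*Problem Challenges.* The customary modeling premise is that the optimal value function lies in the span of the basis, or close to it. The value functions of other policies need not do so. The horizon is infinite, so there is no terminal stage at which values are observed. The remaining source of information is the Bellman optimality equation. It is nonlinear in the weights and involves a continuum of controls.

*Reinforcement Learning with a Representable Optimal Value.* For deterministic systems with a finite horizon, Wen and Van Roy [7] need at most $L$ suboptimal episodes. Their method propagates values back from the terminal stage. For $A$ actions, TensorPlan [8], [9] has a query bound with exponent $O(A)$, which gives nothing for continuous controls. The exponential lower bounds in [9], [10] use finite action sets and random rewards. Polynomial bounds are known under stronger premises: a second basis for the optimal state value [11], feature sets that contain balls [12], Bellman completeness [13], or representability of every policy's Q-function [14]. We know of no earlier sample bounds specific to general critics that are quadratic in the control. This form is used in [1], and is standard because it gives the greedy control explicitly [15].

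*Using Prior Information.* FPI draws on replayed samples, supplemental values and an admissible initial policy. Our results give each a quantitative role. They bound the size of the replay buffer. They show that a suitable family of supplemental values removes the exponent. They also show that an admissible policy reduces the cost of learning exponentially, but does not reduce the exponent $m+1$.

*Contributions and Significance.* Our contributions are as follows.

- First, we give a model-free controller with a finite sample bound, exponential stability and finite-time optimality (Theorems 1 and 2). The number of stored samples does not depend on the state dimension. The controller tolerates small approximation errors (Theorem 3).
- Second, we prove that the exponent $m+1$ is optimal, both for stabilization and for improving a known admissible policy (Theorems 4 and 5). The hard systems are noise free, and their Q-functions are strongly convex in the control.
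- Third, we locate the boundary of the result. State-independent curvature gives a polynomial bound (Corollary 1). Constraints or noise rule out any polynomial bound (Theorem 6).

Several ideas are borrowed. Optimism among consistent critics is from [7], and keeping a controller until data refute it is from [16]. Turning Bellman equations into polynomial equations is the idea of TensorPlan [8]; we replace its product over actions by a determinant. The lower bound lets the learner guess a hidden sign vector, as in [9].

Section II formulates the problem. Section III presents the controller and Section IV analyzes it. Section V proves the lower bounds. Section VI returns to the robotic knee, and Section VII concludes.

## II. Human-Robot System

### A. The Parameter Update Loop

In [1], the state $x_k$ holds the gait errors in cycle $k$, and the control $u_k$ is the change in the impedance parameters. As there, we consider

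$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathcal X\subseteq\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$

with $F$ unknown. The stage cost is a positive definite quadratic form in $x$ plus one in $u$. After a change of coordinates,

$$U(x,u)=|x|^2+|u|^2 .$$

The cost of a trajectory is $\sum_{k\ge0}U(x_k,u_k)$. Let $V^*(x)$ be its infimum from $x$, and let $Q^*(x,u)=U(x,u)+V^*(F(x,u))$. A *trial* is a run from some initial state.

### B. The Critic

The critic is $Q_W=W^T\phi$, with a known basis $\phi:\mathcal X\times\mathbb R^m\to\mathbb R^L$.

**Assumption 1.** For each $x$, the entries of $\phi(x,\cdot)$ are polynomials of degree at most two.

The dependence on $x$ is arbitrary. Thus

$$Q_W(x,u)=c_W(x)+2g_W(x)^Tu+u^TH_W(x)u,$$

where $c_W$, $g_W$ and the symmetric matrix $H_W$ are linear in $W$. We call $H_W$ the *curvature*.

**Assumption 2.** $Q^*=Q_{W^*}$ for an unknown $W^*$, and $Q^*\le\Gamma U$ for a known $\Gamma>1$.

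The inequality is Assumption 4 of [1], with $\Gamma=1+\gamma$, and comes from relaxed dynamic programming [17]. The number $\Gamma$ acts as an effective horizon. The next assumption is used only where stated.

**Assumption 3.** A stabilizing policy $h^{(0)}$ is known whose cost from every $x$ is at most $\beta V^*(x)$.

## III. Optimistic Replay Iteration

### A. Candidate Critics

Define

$$\mathcal W=\{W:\ U\le Q_W\le\Gamma U\text{ everywhere}\}.$$

Under Assumption 2 this set contains $W^*$. After redundant basis functions are deleted, it is compact. Letting $|u|\to\infty$ shows that

$$I\preceq H_W(x)\preceq\Gamma I,\qquad W\in\mathcal W. \tag{2}$$

The greedy policy and its predicted cost are

$$h_W=-H_W^{-1}g_W,\qquad V_W=\min_uQ_W=c_W-g_W^TH_W^{-1}g_W .$$

The temporal difference error of a sample $(x,u,x')$ is

$$\delta_W=U(x,u)+V_W(x')-Q_W(x,u).$$

### B. Implementation with Experience Replay

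Optimistic replay iteration (ORI) stores a sample only when the critic has promised a decrease that did not occur. It has tolerances $0\le\epsilon\le\tau<1$. Both are zero except in Theorem 3.

**Algorithm 1 (ORI).** Start with an empty buffer $DS$, which is kept across trials.

1. *(Policy Selection)* At the current state $x_k$, minimize $V_W(x_k)$ over those $W\in\mathcal W$ that satisfy $|\delta_W|\le\epsilon U$ on every sample in $DS$. Each trial begins with this step.
2. *(Data Collection)* Apply $u_k=h_W(x_k)$ and observe $x_{k+1}$.
3. *(Buffer Update)* If $\delta_W>\tau U$ on the new sample, add it to $DS$ and go to Step 1. Otherwise go to Step 2.

**Remark 1.** Step 1 is a nonconvex problem. Our results count data, not computation.

## IV. Qualitative Properties of ORI

Throughout, let

$$N=\binom{L+m+1}{m+1}-1 .$$

**Lemma 1.** *If $W\in\mathcal W$, then $|x|^2\le V_W(x)\le\Gamma|x|^2$. If also $\delta_W=0$ on every transition, then $Q_W=Q^*$.*

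*Proof.* The bounds follow from $Q_W\ge U$ and from the choice $u=0$. Suppose $\delta_W\equiv0$. Along $h_W$ the stage costs telescope, so the total cost is at most $V_W(x_0)$. Any controls satisfy $V_W(x_k)\le U(x_k,u_k)+V_W(x_{k+1})$. If their cost is finite, then $V_W(x_k)\to0$, so the cost is at least $V_W(x_0)$. Hence $V_W=V^*$ and $Q_W=Q^*$. ∎

The same proof applies to controls restricted to $u\ge0$, with $V_W$ the constrained minimum. After taking expectations, it also applies to random transitions.

**Lemma 2.** *For each sample $(x,u,x')$, the function $P(W)=\delta_W\det H_W(x')$ agrees on $\mathcal W$ with a polynomial of degree at most $m+1$.*

*Proof.* By the Schur complement formula,

$$P(W)=\det\begin{pmatrix}c_W(x')+U(x,u)-Q_W(x,u)&g_W(x')^T\\ g_W(x')&H_W(x')\end{pmatrix}.$$

This matrix has order $m+1$, and its entries are affine in $W$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Over any sequence of trials, ORI stores at most $N$ samples. In every trial,*

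$$|x_k|^2\le\Gamma^N(1-1/\Gamma)^kV^*(x_0),\qquad \sum_kU(x_k,u_k)\le\Gamma^NV^*(x_0). \tag{3}$$

*An infinite trial is exactly optimal from its last policy selection onward.*

*Proof.* Since $\delta_{W^*}\equiv0$, the vector $W^*$ is always feasible in Step 1. Every selection at a state $x$ therefore gives

$$V_W(x)\le V^*(x). \tag{4}$$

Let $P_i$ be the polynomial of the $i$th stored sample, and let $W_i$ be the weight in use when it was observed. Then $P_i(W_j)=0$ for $j>i$, while $P_i(W_i)>0$ by (2). So the $P_i$ are linearly independent. They lie in the space of polynomials of degree at most $m+1$ that vanish at $W^*$, which has dimension $N$. This proves the first claim.

Write $U_k=U(x_k,u_k)$ and $v_k=V_W(x_k)$, for the weight used in cycle $k$. Then $v_k/\Gamma\le U_k\le v_k$. If sample $k$ is not stored,

$$v_{k+1}\le v_k-U_k\le(1-1/\Gamma)v_k. \tag{5}$$

If it is stored, (4) and Assumption 2 give

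$$v_{k+1}\le V^*(x_{k+1})\le(\Gamma-1)U_k\le\Gamma(1-1/\Gamma)v_k .$$

These inequalities give the first bound in (3). The quantity $v_k+\sum_{j<k}U_j$ does not increase in the first case, and is multiplied by at most $\Gamma$ in the second. This gives the second bound. After the last selection, at a state $x$, summing (5) bounds the remaining cost by $V_W(x)\le V^*(x)$. ∎

**Remark 2.** By (3), the error stays below $|x_0|/2$ after $\Gamma((N+1)\ln\Gamma+\ln4)$ cycles. The weight need not converge to $W^*$, which is why no excitation is required.

An admissible policy removes the factor $\Gamma^N$ from the transient.

**Theorem 2.** *Let Assumptions 1–3 hold. Modify ORI to use $h^{(0)}$ for the rest of a trial once a sample is stored. Then every trial costs at most $\beta\Gamma V^*(x_0)$, and at most $N$ trials use $h^{(0)}$. For any $x_0$ and $0<\varepsilon<1$, a controller of cost at most $(1+\varepsilon)V^*(x_0)$ can be found from*

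$$(N+1)\lceil\Gamma\ln(\beta\Gamma/\varepsilon)\rceil$$

*samples, collected in trials from $x_0$.*

*Proof.* The count of stored samples is unchanged. A trial with no stored sample costs at most $v_0\le V^*(x_0)$. If sample $k$ is stored, the cost is at most

$$v_0-v_k+U_k+\beta(\Gamma-1)U_k\le v_0-v_k+\beta\Gamma v_k\le\beta\Gamma v_0 .$$

For the last claim, run trials of length $k_0=\lceil\Gamma\ln(\beta\Gamma/\varepsilon)\rceil$. One of the first $N+1$ stores no sample. By (5), its controls followed by $h^{(0)}$ cost at most

$$V^*(x_0)+\beta\Gamma(1-1/\Gamma)^{k_0}V^*(x_0)\le(1+\varepsilon)V^*(x_0).\qquad ∎$$

**Corollary 1.** *Suppose $V^*$ lies in the span of $p$ known supplemental values $\mathcal V_1,\dots,\mathcal V_p$. Restrict $\mathcal W$ to the weights for which $V_W$ lies in that span. Then Theorems 1 and 2 hold with $N=L+p$. In particular, they hold with $N=2L+L^2m^2$ if $H_W(x)$ does not depend on $x$.*

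*Proof.* The restricted set is compact and contains $W^*$. Write $V_W=\sum_j\alpha_j\mathcal V_j$. Then $\delta_W$ is affine in $(W,\alpha)$ and vanishes at the true pair. The independence argument of Theorem 1 gives at most $L+p$ stored samples.

If $H_W$ does not depend on $x$, every $V_W$ is a combination of the $L$ functions that make up $c_W$ and the pairwise products of the $Lm$ functions that make up $g_W$. ∎

Corollary 1 is a deterministic, infinite-horizon counterpart of the two-basis result in [11]. We next allow approximation errors, using an argument of the eluder dimension type [18].

**Theorem 3.** *Let Assumption 1 hold, and let some $W^\circ\in\mathcal W$ satisfy $|\delta_{W^\circ}|\le\epsilon U$ on every transition. Let $0<\tau<1$, and suppose that*

$$\epsilon\le\frac{\tau}{2\Gamma^m\sqrt t},\qquad t=\lceil2(N+1)\lambda\rceil,\qquad \lambda=\log_2\frac{8(N+1)\Gamma^{m+2}}{\tau}.$$

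*Then ORI stores fewer than $t$ samples. In an infinite trial, the state tends to zero exponentially, and the cost from the last selection onward is at most $(1+\epsilon)/(1-\tau)$ times optimal.*

*Proof.* Every transition has $|x'|^2\le V_{W^\circ}(x')\le\Gamma U$. Hence $|\delta_W|\le\Gamma^2U$ for all $W\in\mathcal W$, and stored samples have $U>0$.

Suppose $t$ samples are stored, with stage costs $U_1,\dots,U_t$. By Lemma 2, the matrix $R_{ij}=P_i(W_j)/U_i$ has rank at most $N+1$. Its diagonal entries exceed $\tau$. All its entries have magnitude at most $\Gamma^{m+2}$, and those above the diagonal have magnitude at most $\Gamma^m\epsilon$.

Let $R'$ be the lower triangular part of $R$, including the diagonal. Then $\|R-R'\|_F^2\le t\tau^2/8$. By the Eckart–Young theorem, the smallest $t-N-1\ge t/2$ singular values of $R'$ have mean square at most $\tau^2/4$. The others are at most $t\Gamma^{m+2}$. Therefore

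$$\tau^t\le\det R'\le(t\Gamma^{m+2})^{N+1}(\tau/2)^{t-N-1}.$$

Taking logarithms and using $t\le4(N+1)\lambda$ gives $t\le(N+1)(\lambda+\log_2\lambda)<2(N+1)\lambda$, a contradiction.

After the last selection, at a state $x$, we have $v_{k+1}\le v_k-(1-\tau)U_k$. This gives exponential decay and a cost of at most $V_{W^\circ}(x)/(1-\tau)$. Any trajectory satisfies $V_{W^\circ}(x_k)\le(1+\epsilon)U_k+V_{W^\circ}(x_{k+1})$. Summing as in Lemma 1 gives $V_{W^\circ}\le(1+\epsilon)V^*$. ∎

## V. Limits of Data Efficiency

The learner in this section may randomize and has unlimited computation. It knows a finite family of systems that contains the true one. Before controlling the system, it may query a simulator at any pairs $(x,u)$ that it chooses.

### A. A Family of Hard Systems

The systems are indexed by a secret $z\in Z=\{-1,1\}^q$, with $q\ge2$. Put $M=2^q$. Let $\mathcal E$ be a linear space of functions on $Z$ that contains the affine functions and has dimension at most $L$. The control set $\mathcal U$ is $\mathbb R^m$, or $[0,\infty)$ with $m=1$.

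The learner will spell out a guess at $z$, one sign per cycle. The predicted cost under that guess then falls relative to the other candidates, yet Assumption 2 requires all predictions to stay comparable. The following device raises the prediction for one candidate and reveals nothing about the rest.

**Definition 1.** A *test* with constant $K\ge1$ is a family of quadratics $T_z^{r,j}(v)$. It is indexed by $z\in Z$, a record $r\in[-1,1]^q$, and a uniformly random element $j$ of a finite set. Each function $z\mapsto T_z^{r,j}(v)$ lies in $\mathcal E$, and the following hold for $v\in\mathcal U$.

- (T1) For each $r$, the mean minimum $\mu_r(z)=\mathbb E_j\min_{v\in\mathcal U}T_z^{r,j}(v)$ is nonnegative, and is nonzero for at most one $z$.
- (T2) If $r=z$, then $T_z^{r,j}(v)\ge(1+|v|^2)/K$.
- (T3) $|v|^2/K-K\le T_z^{r,j}(v)\le K(1+|v|^2)$.

The test is *deterministic* if $j$ takes only one value.

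**Lemma 3.** *Given a test, there are a state space $\mathcal X\subseteq\mathbb R^{2L+2}$, a basis satisfying Assumption 1, a state $x_0\neq0$, and systems $F_z$, $z\in Z$, with the following properties.*

*(a) Each $F_z$ satisfies Assumption 2 with $\Gamma=O(q^2K^2)$. It is deterministic if the test is.*

*(b) For every learner that makes at most $M/4$ simulator queries, there is a $z$ such that, with probability at least $1/2$,*

$$|x_k|^2\ge(4/3)^{\lfloor k/(q+1)\rfloor}|x_0|^2\quad\text{for all }k\le(q+1)M/4. \tag{6}$$

*Proof.* We use the following constants, which are not optimized:

$$c_0=\frac{e^{-8}}2,\quad \rho_1=\frac{c_0}{42q},\quad \kappa=\frac{\rho_1}{20K},\quad \rho_2=\frac{\kappa}{4K},\quad \rho_0=\frac{c_0\rho_2}{3240},\quad \eta=\frac{\rho_0}{18q}.$$

The factor $3240$ is reserved for Theorem 5.

*Step 1: states and critic.* A nonzero state consists of a phase, a record $r$, and a positive function $D\in\mathcal E$, called the profile. A *round* consists of guess phases $i=1,\dots,q$ and then a test phase. The index $j$ is drawn on entering the test phase and is part of its label. Put

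$$s^2=\max_zD(z),\qquad d=D/s^2,\qquad v=\frac{u}{\sqrt\eta\,s}.$$

We encode the state as the vector $x$ with direction $(1,\text{phase},r,d)$ and $|x|^2=\eta s^2$. Here phases have integer labels and $d$ is written in a fixed basis of $\mathcal E$. The encoding is injective, and $U=s^2\nu$ with $\nu=\eta(1+|v|^2)$. Define

$$Q_z(x,u)=s^2\,[\,d(z)+A_z(v)\,],$$

where, with $e_1$ the first unit vector,

$$A_z(v)=\begin{cases}|v-(1+z_i)e_1|^2/q&\text{in guess phase }i,\\ \kappa\,T_z^{r,j}(v)&\text{in the test phase.}\end{cases}$$

At the origin put $Q_z(0,u)=|u|^2$. As a function of $z$, $Q_z(x,u)$ lies in $\mathcal E$. Expanding it in a basis $\psi_1,\psi_2,\dots$ of $\mathcal E$ gives $Q_z=\sum_l\psi_l(z)\phi_l(x,u)$. The $\phi_l$, padded with zeros, satisfy Assumption 1.

*Step 2: a nominal system.* The system $G$ advances the phase and sets the next profile to

$$D'(z)=Q_z(x,u)-U(x,u).$$

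In guess phase $i$ it also replaces $r_i$ by $2(v_1-1)$, clipped to $[-1,1]$. We set $G(0,u)=0$. The state $x_0$ is in guess phase 1, with $D\equiv1$ and $r=0$.

We claim that $d\ge\rho_0$ and $D'>0$ at every state reachable from $x_0$. The proof is by induction, using

$$d'(z)\ge\frac{d(z)+A_z-\nu}{1+\max_{z'}A_{z'}}, \tag{7}$$

which holds whenever the numerator is positive.

In a guess phase, $|v|^2\le2qA_z+8$ and $A_{z'}\le2A_z+8/q$. The first bound and $d\ge\rho_0$ give $\nu\le d(z)/(2q)+A_z/2$. Hence

$$d'(z)\ge\frac{(1-\frac1{2q})d(z)+A_z/2}{1+8/q+2A_z}\ge\min\Big\{\frac{1-\frac1{2q}}{1+8/q}\,d(z),\ \frac14\Big\}. \tag{8}$$

So over at most $q$ guess phases, $\min\{d(z),1/4\}$ retains at least the fraction $c_0$ of its value.

If the new entry $r_i$ differs from $z_i$, then $A_z\ge1/(4q)$. The first inequality in (8) then gives $d'(z)\ge1/(8q+68)\ge1/(42q)$. At the test phase we therefore have

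$$d(z)\ge\rho_1\quad\text{for every }z\ne r.$$

For these $z$ we have $\kappa K\le d(z)/20$, and we apply (T3). For $z=r$ we apply (T2). In both cases

$$d(z)+A_z\ge0.9\,d(z)+\frac\kappa K(1+|v|^2).$$

Since $\eta\le\kappa/(2K)$ and $1+A_{z'}\le2(1+|v|^2)$, the test phase ends with

$$d'\ge\rho_2,\qquad D'\ge0.9D. \tag{9}$$

Every round thus begins with $d\ge\rho_2$, and (8) keeps $d\ge c_0\rho_2\ge\rho_0$ until its test. This proves the claim.

Let $\mathcal X$ consist of the nonnegative multiples of reachable states. It is invariant, because $G$ is positively homogeneous. In every phase $1+A_z\le5(1+|v|^2)$. Together with $D'>0$, this gives $U\le Q_z\le\Gamma U$ with $\Gamma=5/\eta=O(q^2K^2)$.

*Step 3: the true systems.* Let $V_z=\min_uQ_z$. In a guess phase $V_z=D(z)$. On entering a test phase, $\mathbb E_jV_z=s^2(d(z)+\kappa\mu_r(z))$. Define $F_z=G$, except on transitions into a test phase, where

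$$F_z(x,u)=\sqrt{\frac{d'(z)}{d'(z)+\kappa\mu_{r'}(z)}}\;G(x,u).$$

Here $d'$ and $r'$ belong to $G(x,u)$. Since $V_z$ is homogeneous of degree two, $\mathbb E\,V_z(F_z(x,u))=Q_z(x,u)-U(x,u)$ everywhere. By Lemma 1, $Q_z$ is the optimal Q-function of $F_z$. This proves (a).

*Step 4: the nominal system diverges.* Let $\bar D$ be the average of $D$ over $Z$. In a guess phase, the average of $A_z$ is $(1+|v-e_1|^2)/q$, while $\nu\le3\eta(1+|v-e_1|^2)$. Thus

$$\bar D'\ge\bar D+\frac{s^2}{2q}\ge\Big(1+\frac1{2q}\Big)\bar D. \tag{10}$$

By (9) and (10), each round multiplies $\bar D$ by at least $1.5\cdot0.9>4/3$. Since $|x|^2\ge\eta\bar D$ and $|x_0|^2=\eta$, every trajectory of $G$ from $x_0$ satisfies (6).

*Step 5: information.* Fix the learner's random choices and the draws of $j$, and run the learner against $G$. By (T1), each simulator query and each round distinguishes $F_z$ from $G$ for at most one $z$. After $M/4$ queries and $M/4$ rounds, at least half of the secrets would have produced exactly the same observations. Averaging over the random choices proves (b). ∎

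### B. The Exponent $m+1$ Is Optimal

For the next two theorems, let $L\ge2(m+1)$ and put

$$\ell=\Big\lfloor\log_2\frac L{m+1}\Big\rfloor,\qquad q=(m+1)\ell,\qquad M=2^q\ge\max\Big\{2,\frac L{2m+2}\Big\}^{m+1}.$$

**Theorem 4.** *There is a family of deterministic systems with $m$ unconstrained inputs that satisfies Assumptions 1 and 2, with a common basis and $\Gamma=O(m^6\log^2L)$, and has property (b) of Lemma 3. The dynamics and the basis are continuous wherever $x\ne0$.*

*Proof.* Split $z$ into $m+1$ blocks of $\ell$ signs. Let $\mathcal E$ consist of the sums of functions that each depend on one block. Then $\dim\mathcal E\le(m+1)2^\ell\le L$. For block $b$ put

$$a_b=\min_{i\in\text{block }b}\max\{r_iz_i,0\}\in[0,1].$$

With $v_0=1$ and $v_{m+1}=0$, define the deterministic test

$$T_z^r(v)=\sum_{b=1}^{m+1}(v_b-a_bv_{b-1})^2. \tag{11}$$

This writes the computation of a product as a least-squares problem, in the manner of the clock construction in [19]. Each term depends on one block, so $T\in\mathcal E$.

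The choice $v_b=a_1\cdots a_b$ for $b\le m$ gives $T=(a_1\cdots a_{m+1})^2$. The minimum is therefore zero unless $r_iz_i>0$ for all $i$. This proves (T1).

By the Cauchy–Schwarz inequality, $|v_b|\le1+\sqrt{(m+1)T}$. Hence

$$|v|^2\le2m+2m(m+1)T.$$

Also $T\le4|v|^2+2$. So (T3) holds with $K=4(m+1)^2$.

If $r=z$, every $a_b$ equals one and the differences in (11) sum to $-1$. Then $T\ge1/(m+1)$, so $1+|v|^2\le4(m+1)^2T$. This is (T2), and Lemma 3 applies. The test is continuous in $r$, so every map in the construction is continuous for $x\neq0$. ∎

**Theorem 5.** *There is a family of deterministic systems with $m$ unconstrained inputs that satisfies Assumptions 1–3, with a common basis, a common continuous $h^{(0)}$, and $\Gamma,\beta=O(m^6\log^2L)$, and has the following property. For every learner that uses at most $M/4$ simulator queries, there is a system on which, with probability at least $1/4$, its subsequent cost from $x_0$ is at least $\frac32V^*(x_0)$.*

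*Proof.* Take the construction of Theorem 4 and add three phases after each test. They let a cooperative policy shrink the profile without learning anything.

Write $d=\sum_bf_b$, with $f_b$ a function of block $b$, and put $\alpha_b=\sqrt{\max f_b-f_b}$. This does not depend on the chosen decomposition, and $\sum_b\alpha_b^2=1-d\le1$. The two *leveling* phases have

$$A_z=|v-(\alpha_1,\dots,\alpha_m)|^2\qquad\text{and}\qquad A_z=|v-\alpha_{m+1}e_1|^2,$$

each computed from the current $d$. The *payment* phase has $A_z=|v|^2$. In that phase alone we encode the state with $|x|^2=0.9\min_zD(z)$, so that $\nu=0.9\min d+\eta|v|^2$. In all three phases $A_z\in\mathcal E$ and $\min_vA_z=0$.

In a leveling phase, $\nu\le(d(z)+A_z)/2$ and $A_{z'}\le2A_z+8$. By (7), $d'\ge d/18$. In the payment phase, (7) gives $d'\ge d/10$. By (9), each round now begins with $d\ge\rho_2/3240$, so $d\ge\rho_0$ still holds throughout. The bounds $\nu\ge\eta(1+|v|^2)$ and $1+A_z\le5(1+|v|^2)$ also persist. Steps 2 and 3 of Lemma 3 thus give Assumptions 1 and 2 with the same $\Gamma$.

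Let $h^{(0)}$ use $v=e_1$ in guess phases and $v=0$ otherwise. It is continuous, and $|h^{(0)}(x)|\le|x|$. Under this policy:

- the guess phases of a round multiply $s^2$ by at most $(1+1/q)^q\le e$;
- the test multiplies $s^2$ by at most $1.1$;
- the leveling phases replace each $f_b$ by its maximum, which makes $D$ constant without increasing $s^2$;
- the payment then divides $s^2$ by ten.

The scaling in $F_z$ can only reduce $s^2$. So a full round at least halves $s^2$, and any part of a round at most triples it. A round costs at most twice its largest value of $s^2$. The total cost from any state is therefore at most $42s^2\le(42/\eta)V^*$. This proves Assumption 3.

For the lower bound, fix the learner's random choices and run it against $G$. This fixes its queries and its first $q$ normalized controls $v^1,\dots,v^q$ from $x_0$. These are the same under $F_z$ for all but at most $M/4$ secrets.

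For each remaining secret we have $V^*(x_0)=1$, and telescoping shows that the cost is at least $1+\sum_{i=1}^qs_i^2A_z(v^i)$. By (10), $s_i^2\ge1$. Also $A_z(v^i)\ge1/q$ whenever $(v_1^i-1)z_i\le0$. For at least one of $z$ and $-z$, this sign condition holds for at least $q/2$ indices. So the cost is at least $3/2$ for at least $M/2-M/4$ secrets. Averaging completes the proof. ∎

**Remark 3.** We have $N\le(3e)^{m+1}M$, so the upper and lower bounds have the same exponent for every $m$. Fix $m$, and take $\Gamma$ and $\beta$ of order $\log^2L$ as above. Theorems 2 and 5 show that the worst-case number of samples needed for near-optimal control is $L^{m+1}$, up to logarithmic factors. Theorems 1 and 4 give the same order for the time to halve the error without an admissible policy, and for the *logarithm* of the peak error. The corresponding finite-horizon problem needs only $L$ suboptimal episodes [7].

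### C. Constraints and Noise

The upper bound used an unconstrained minimizer and a single next state. Neither can be dropped.

**Theorem 6.** *Let $m=1$ and $L\ge4$. In each of the following cases there is a family that satisfies Assumptions 1 and 2, with a common basis and $\Gamma=O(L^4)$, and has property (b) of Lemma 3.*

*(i) The systems are deterministic, the control is restricted to $u\ge0$, and $M=2^{\lfloor\sqrt L\rfloor}$.*

*(ii) The control is unconstrained, the transitions are random, and $M=2^{L-1}$.*

*Proof.* (i) Take $q=\lfloor\sqrt L\rfloor$. Let $\mathcal E$ be the polynomials of degree at most two on $Z$, so that $\dim\mathcal E\le q^2$. Put

$$T_z^r(v)=(v+r^Tz-q+1)^2 .$$

Its minimum over $v\ge0$ is positive only if $r^Tz>q-1$. Distinct secrets satisfy $r^T(z+z')\le2(q-1)$, so (T1) holds. If $r=z$, then $T=(v+1)^2\ge1+v^2$. Since $|r^Tz-q+1|\le2q$, (T3) holds with $K=8q^2$.

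(ii) Take $q=L-1$, and let $\mathcal E$ be the affine functions. Let $y_i\in\{0,1\}$ indicate that $z_i\ne\operatorname{sign}r_i$, with $\operatorname{sign}0=1$, and put $Y=\sum_iy_i$. For $j$ uniform on $\{1,\dots,q\}$, define

$$T_z^{r,j}(v)=\frac1q-2y_jv+(Y+1-y_j)v^2 .$$

This is affine in $z$, and the coefficient of $v^2$ lies in $[1,q]$. The minimum is $1/q$ if $y_j=0$, and $1/q-1/Y$ if $y_j=1$. Its mean is therefore zero when $Y\ge1$, and $1/q$ for the single secret with $Y=0$. This is (T1). If $r=z$, then $T=1/q+v^2$. In general $v^2/2-2\le T\le(q+2)(1+v^2)$. So (T2) and (T3) hold with $K=2q$.

Lemma 3 applies in both cases. ∎

## VI. Robotic Knee Impedance Control

The critic of [1] has $L=15$ and $m=3$ for each gait phase. Theorem 1 alone allows $N=3875$ stored samples. That basis, however, has state-independent curvature. Its functions $g_W$ are combinations of $x_1$, $x_2$ and $x_1^2$, where subscripts now denote components. Every $V_W$ therefore lies in the span of

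$$x_1^2,\quad x_1x_2,\quad x_2^2,\quad x_1^3,\quad x_1^2x_2,\quad x_1^4 .$$

The count in Corollary 1 is then at most $21$ stored samples per phase. The paper [1] works on bounded sets of states and controls. The count remains valid there if the polynomial representing $Q^*$ belongs to $\mathcal W$ and its unconstrained minimizer is always feasible. One simply discards the candidates whose greedy policy is infeasible.

Adding state-dependent curvature, through terms such as $x_1u_1u_2$, gives up this guarantee. For general bases of that kind, the worst case grows as $L^4$ with three inputs and as $L^{13}$ with one critic for all twelve inputs.

These statements are conditional on the modeling assumptions, which we have not tested on gait data. The hard systems are synthetic, and their state dimension is of order $L$. They limit what can be guaranteed from the critic class alone. They do not show that a particular prosthesis is hard to tune.

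## VII. Conclusion

We have determined how much data is needed for stability and optimality when the optimal Q-function lies in a linear critic class that is quadratic in the control. For deterministic systems with unconstrained inputs, the exponent of $L$ is exactly $m+1$. An exact critic therefore removes the dependence on the state dimension, but leaves a curse of dimensionality in the control. An admissible initial policy limits the transient without changing the exponent. State-independent curvature, or supplemental values that span $V^*$, gives a polynomial bound. It remains open whether these bounds can be attained with efficient computation, and how far the error tolerance in Theorem 3 can be enlarged.
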